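\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vzero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{mydef}[theorem]{Definition}

\begin{document}

\title{On recovering a null vector from a zero forcing set:\\
a counting proof of the propagation time bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero forcing is a coloring process that identifies entries from which a null
vector can be recovered, for every matrix with the off-diagonal pattern of a
given graph. For real or complex matrices, Kenter and Lin showed that an error
of $\varepsilon$ on a zero forcing set leads to an error of at most
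$(\kappa'\Delta)^\tau\varepsilon$ in the recovered vector. Here $\tau$ is the
propagation time of the set, $\Delta$ is the maximum degree, and $\kappa'$ is the
largest modulus of a ratio of two nonzero entries in one row of the matrix.

We prove their theorem by counting: each entry of the null vector is a sum of at
most $\Delta^\tau$ multiples of sampled entries, with coefficients of modulus at
most $(\kappa')^\tau$. No error is tracked through the forcing process. The same
sum gives their error polynomial bound and, for real matrices and independent
unbiased measurements of equal variance, their variance polynomial bound.
\end{abstract}

\section{Introduction}

Zero forcing is a coloring game on a finite simple graph $G=(V,E)$
\cite{aim}. In round $0$, the vertices of a set $S$ are colored. In each later
round, every colored vertex $i$ that has exactly one uncolored neighbor $k$
\emph{forces} $k$, and all forced vertices become colored at once. If this
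eventually colors $V$, then $S$ is a \emph{zero forcing set}, and the number of
the round in which the coloring is completed is its \emph{propagation time}
\cite{cdky,hogben}. We write $N[i]$ for the set consisting of $i$ and its
neighbors, and $\vx_S$ for the restriction of a vector $\vx$ to $S$.

For a field $F$, let $\mathcal{S}_F(G)$ consist of the matrices $\A$ over $F$,
indexed by $V$, such that for $i\ne j$ the entry $\A_{ij}$ is nonzero exactly
when $\{i,j\}\in E$. The diagonal is unrestricted, and symmetry is not required.
The game owes its name to the following fact, which we quote only as background.

\begin{prop}[AIM Group \cite{aim}]
If $S$ is a zero forcing set of $G$ and $\A\in\mathcal{S}_F(G)$ is symmetric,
then the only null vector of $\A$ that vanishes on $S$ is $\vzero$.
\end{prop}

Thus sensors on $S$, placed before $\A$ is known, determine a null vector.
Kenter and Lin \cite{kl} asked what happens when the sensors are inexact.

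\begin{problem}[Recovery from inexact samples]
Given $\A$ and approximate values on $S$ of a null vector $\vx$, extend these
values to a vector that is close to $\vx$ at every vertex.
\end{problem}

Their answer involves one parameter of the matrix.

\begin{mydef}[Multiplicative row-support spread \cite{kl}]
Let $\kappa'(\A)$ be the largest value of $|\A_{ij}/\A_{ik}|$ over all $i,j,k$
with $\A_{ij},\A_{ik}\neq0$, and let $\kappa'(\A)=1$ if $\A$ is zero. In
particular, $\kappa'(\A)\ge1$.
\end{mydef}

\begin{theorem}[Kenter and Lin {\cite[Theorem 6]{kl}}]\label{main}
Let $S$ be a zero forcing set with propagation time $\tau$ in a graph $G$ of
maximum degree $\Delta$, and let $\A\in\mathcal{S}_F(G)$ with $F=\mathbb{R}$ or
$\mathbb{C}$. Suppose that $\A\vx=\vzero$ and $\|\vx-\vx'\|_\infty<\varepsilon$.
Then from $\A$ and $\vx'_S$ alone one can compute a vector $\hat\vx$ such that
\[
\hat\vx_S=\vx'_S
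\qquad\text{and}\qquad
\|\vx-\hat\vx\|_\infty\le[\kappa'(\A)\Delta]^\tau\varepsilon .
\]
\end{theorem}

Note that $\Delta\ge1$ unless $\tau=0$, in which case the factor in front of
$\varepsilon$ is read as $1$.

The only earlier proof we know is the one in \cite{kl}, an induction on $\tau$
that builds $\hat\vx$ and estimates its error round by round. We instead read the
bound as a product of three quantities: a number of terms, $\Delta^\tau$; the
size of a coefficient, $\kappa'(\A)^\tau$; and the error in one sample,
$\varepsilon$. Section~\ref{sec:proof} gives the proof, and
Section~\ref{sec:notes} compares it with the original. In
Section~\ref{sec:poly}, the two finer error bounds of \cite{kl} are read off from
the same terms.

The ingredients are not new. Identity (\ref{row}) below is the basic step in
both \cite{aim} and \cite{kl}. Expanding the solution of a triangular system as a
sum of products along paths is classical; it is the loop-free case of Mason's
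rule \cite{mason}. Replacing the coefficients of such a system by bounds on their
moduli is the idea behind comparison matrix estimates
\cite[Chapter 8]{higham}. Our contribution is to observe that this expansion
reduces the bounds of \cite{kl} to a count. The proofs use no result from these
sources.

\section{Proof of the Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\kappa'=\kappa'(\A)$. For each $k\notin S$, fix one vertex $i$ that forces
$k$. Row $i$ of $\A\vx=\vzero$ says that
\begin{equation}\label{row}
\vx_k=\sum_{j\in N[i]\setminus\{k\}}\Bigl(-\frac{\A_{ij}}{\A_{ik}}\Bigr)\vx_j .
\end{equation}
This sum has $\deg i\le\Delta$ terms, its coefficients have modulus at most
$\kappa'$, and every $j$ in it is colored in an earlier round than $k$.

Start from a single entry $\vx_v$. In one \emph{pass}, replace every $\vx_k$ with
$k\notin S$ by the right side of (\ref{row}) and multiply out. A pass multiplies
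the number of terms by at most $\Delta$, multiplies the modulus of each
coefficient by at most $\kappa'$, and moves each index outside $S$ back by at
least one round. So $\tau$ passes write $\vx_v$ as a sum of
\[
\text{at most $\Delta^\tau$ terms $c\,\vx_s$, \quad with $s\in S$ and
$|c|\le(\kappa')^\tau$,}
\]
where the coefficients $c$ are computed from $\A$. Let $\hat\vx_v$ be the same
sum with $\vx'_s$ in place of $\vx_s$. Each term changes by at most
$(\kappa')^\tau\varepsilon$, so
$|\vx_v-\hat\vx_v|\le\Delta^\tau(\kappa')^\tau\varepsilon$. If $v\in S$, the
passes replace nothing, and $\hat\vx_v=\vx'_v$.
\end{proof}

\section{Notes on Theorem \ref{main}}\label{sec:notes}

\subsection{What the count removes}

The proof in \cite{kl} applies the theorem inductively to the subgraph induced on
the vertices colored before the last round. It then extends $\hat\vx$ by a copy
of (\ref{row}), subtracts that copy from the one for $\vx$, and bounds the new
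errors by the old ones. The proof above also repeats a step $\tau$ times, but the
step is substitution in an exact identity. There is no smaller graph, no second
recursion for $\hat\vx$, and no intermediate error to estimate. The measurements
enter once, at the end.

Staying in $G$ also avoids a small difficulty: a null vector need not restrict to
a null vector of a principal submatrix. For the Laplacian of the path $1,2,3$,
with $\vx=(1,1,1)^{\mathsf T}$ and $S=\{1\}$, the submatrix on $\{1,2\}$ sends
$(1,1)^{\mathsf T}$ to $(0,1)^{\mathsf T}$. The induction hypothesis in \cite{kl}
therefore has to be restated before it applies. This is easy to do, for instance
by inducting on the rounds inside $G$, but the count needs no such adjustment.

\subsection{The sum need not be written out}

The sum for $\vx_v$ can have exponentially many terms, but $\hat\vx$ is cheap to
evaluate. For $k\notin S$, the sum for $\vx_k$ is obtained by inserting the sums
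for the $\vx_j$ into (\ref{row}). Hence $\hat\vx$ satisfies (\ref{row}) as well.
For the same choice of forces it is the vector constructed in \cite{kl}, and back
substitution finds it with $O(\Delta|V|)$ arithmetic operations.

\section{Counting by Degree: Polynomial Vectors}\label{sec:poly}

Kenter and Lin refine Theorem~\ref{main} in two ways, each with an induction of
its own. Both refinements follow by recording how many factors each coefficient
$c$ has.

Fix a \emph{forcing chain} for $S$, that is, a choice of one forcing vertex $i$
for every $k\notin S$ such that these forces can be performed in some order
starting from $S$. A vertex need not be forced at the earliest opportunity.

\begin{mydef}[Error and variance polynomial vectors \cite{kl}]
Take variables $t$ and $\alpha=(\alpha_s)_{s\in S}$. Put
$\vq_s(t;\alpha)=\alpha_s$ for $s\in S$, and
\begin{equation}\label{qrec}
\vq_k(t;\alpha)=\sum_{j\in N[i]\setminus\{k\}}t\,\vq_j(t;\alpha)
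\qquad\text{if $i$ forces $k$ in the chain.}
\end{equation}
Write $\vq_v(t;\alpha)=\sum_{s\in S}p_{vs}(t)\,\alpha_s$. The \emph{error} and
\emph{variance polynomial vectors} of the chain have entries
\[
\vq_v(t)=\sum_{s\in S}p_{vs}(t)
\qquad\text{and}\qquad
\vV_v(t)=\sum_{s\in S}p_{vs}(t)^2 .
\]
\end{mydef}

\begin{theorem}[Kenter and Lin {\cite[Theorems 8 and 14]{kl}}]\label{poly}
Let $S$ be a zero forcing set of $G$ with a fixed forcing chain. Let
$\A\in\mathcal{S}_F(G)$ with $F=\mathbb{R}$ or $\mathbb{C}$, let
$\kappa'=\kappa'(\A)$, and suppose that $\A\vx=\vzero$. From $\A$ and $\vx'_S$
one can compute a vector $\hat\vx$ with $\hat\vx_S=\vx'_S$ such that the
following hold at every vertex $v$.
\begin{enumerate}
\item If $\|\vx_S-\vx'_S\|_\infty<\varepsilon$, then
$|\vx_v-\hat\vx_v|\le\vq_v(\kappa')\,\varepsilon$.
\item If $F=\mathbb{R}$ and the $\vx'_s$, $s\in S$, are independent random
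variables with means $\vx_s$ and variance $\varepsilon$, then $\vx_v-\hat\vx_v$
has mean $0$ and variance at most $\vV_v(\kappa')\,\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Expand $\vx_v$ as in Section~\ref{sec:proof}, using the forces of the chain,
until only indices in $S$ remain. This terminates because (\ref{row}) replaces a
vertex by vertices colored before it. Define $\hat\vx_v$ as before.

Equation (\ref{qrec}) is (\ref{row}) with every coefficient replaced by $t$. The
same passes therefore expand $\vq_v(t;\alpha)$ into one monomial
$t^\ell\alpha_s$ for each term $c\,\vx_s$, where $c$ is a product of $\ell$
coefficients from (\ref{row}), so that $|c|\le(\kappa')^\ell$. Collecting the
terms with the same $s$ gives
\[
\vx_v-\hat\vx_v=\sum_{s\in S}C_{vs}\,(\vx_s-\vx'_s),
\qquad |C_{vs}|\le p_{vs}(\kappa'),
\]
with $C_{vs}$ independent of the measurements. The triangle inequality gives
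part~1. In part~2 the summands are independent with mean $0$, so the sum has mean
$0$ and variance $\varepsilon\sum_sC_{vs}^2\le\vV_v(\kappa')\,\varepsilon$.
\end{proof}

\section{An Example}

Let $G$ be the path $1,2,3,4$ and $S=\{1\}$, so that $\Delta=2$ and $\tau=3$. The
three instances of (\ref{row}) have the form
\[
\vx_2=a\vx_1,\qquad \vx_3=b\vx_1+d\vx_2,\qquad \vx_4=e\vx_2+f\vx_3,
\]
where each coefficient has modulus at most $\kappa'$. Three passes give
\[
\vx_4=e\vx_2+f\vx_3
=ea\,\vx_1+fb\,\vx_1+fd\,\vx_2
=ea\,\vx_1+fb\,\vx_1+fda\,\vx_1 .
\]
Thus $\hat\vx_4=(ea+fb+fda)\,\vx'_1$. Theorem~\ref{main} allows for eight terms
with three factors each. In fact there are two terms with two factors and one
with three, which is the information recorded by $\vq_4(t)=t^3+2t^2$.

\section{Discussion}

The proof of Theorem~\ref{main} uses only the rows of $\A\vx=\vzero$ that belong
to the chosen forcing vertices, and it applies unchanged over any field with an
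absolute value. It ignores cancellation among the terms. When $\A$ is symmetric
and all rows of $\A\vx=\vzero$ are imposed, the coefficients cannot be chosen
freely, and the unused rows carry further information about $\vx$. For which
graphs does this permit a bound substantially smaller than
$\vq_v(\kappa')\,\varepsilon$?

\end{document}
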